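# Optimal Sequential Treatment Allocations for Target Populations When Covariates Are Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed number of covariates, a single covariate-dependent Neyman allocation is asymptotically optimal for the average treatment effect in every target population. We solve the allocation problem when the number of covariates is a fixed fraction $h\in(0,1)$ of the sample size. The setting is a two-arm trial with sequential enrollment, targets given by weights on a fixed set of strata, and a linear location-scale outcome model with known variances. The covariates have known mean and covariance and are an affine transformation of i.i.d. variables with all moments finite.

We determine exactly which information matrices sequential designs can attain asymptotically. Each is matched or exceeded, up to an arbitrarily small error, by a biased coin driven by a ridge regression with a decreasing penalty. Among designs that maintain the Neyman proportions $p_k$, the optimal variance for a target reduces to a one-dimensional variational problem, and it is strictly below the variance under independent Neyman randomization. If there are at least two strata and $4p_k(1-p_k)\ge h$ in each, none of these designs is optimal for all targets. When the arms have equal variances, these conclusions hold among all sequential designs.

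## 1. Introduction

Allocating patients to treatments in proportion to outcome standard deviations goes back to Neyman (1934). Zhang, Zhang and Liu (2025) showed that this rule, applied at each covariate value, minimizes the asymptotic variance bound for the average treatment effect (ATE) in every target population. On this account, the treatment allocation can be chosen without knowing where the results will be applied. Bounds of this kind also hold for dependent and adaptive assignments (Armstrong, 2022; Li and Simchi-Levi, 2026), so balancing covariates brings no further first-order gain.

These results hold the covariate distribution fixed as the sample size $n$ grows. Under independent randomization, adjusting for $d$ covariates costs about $d$ patients, a first-order loss when $d$ is comparable to $n$ (see, e.g., Jiang et al., 2023). Covariate-adaptive designs can reduce this loss, but the imbalance that matters is weighted by the target population (Phan et al., 2021). It is then natural to ask what replaces the efficiency bound, which design attains it, and whether one design still serves every target.

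The closest earlier work on sequential designs concerns a single ATE. Atkinson (1982) and Smith (1984) studied biased coins for fixed $d$. Bhat et al. (2020) solved a dynamic program in which the sample covariance matrix is replaced by its expectation, an approximation that requires $n$ to be large relative to $d$. Harshaw et al. (2024) and Cytrynbaum (2026) bounded the variance of unadjusted estimators when all covariates are seen in advance. In online vector balancing, Bansal and Spencer (2020) found the order of the smallest sup-norm imbalance. Fiedler et al. (2026) identified its limit through a control problem with an $L^2$ constraint on the drift, and the same constraint appears here. Our criterion, however, involves the inverse of a random matrix that depends on patients who have not yet arrived.

We answer the three questions for post-stratified targets when $d/n\to h\in(0,1)$, under the linear model and covariate assumption of Section 2.1. Theorem 1 characterizes the information attainable by any sequential design and supplies designs that attain it. The answer does not depend on the distribution of the standardized covariates. Theorem 2 gives the optimal variance among designs that maintain the Neyman proportions. Unless those proportions are extreme, it also shows that target invariance fails for every $h>0$. Theorem 3 removes the restriction on designs when the arms have equal variances. In that case, with $K$ equal strata, one design can recover nearly all of the $d$ lost patients for every target if $Kd/n$ is small, and hardly any in the worst case if it is large.

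Section 2 states the results, Section 3 illustrates their size, and Section 4 discusses their scope. Proofs are in the Supplementary Materials.

## 2. Optimal Treatment Allocations

### 2.1 Preliminaries

Patients are independent and identically distributed. Each has a stratum $S\in\{1,\dots,K\}$, with $\tau_k=\operatorname{pr}(S=k)>0$, and further covariates $X\in\mathbb R^d$. The potential outcomes satisfy
$$
Y(a)=\mu_{Sa}+\sigma_{Sa}\{X^T\beta+\epsilon(a)\},\qquad a=0,1,
$$
where $\epsilon(a)$ has mean 0 and variance 1 given $(S,X)$. The $\mu_{ka}$ and $\beta$ are unknown. If the $\sigma_{ka}$ are all equal, this is the analysis of covariance model with treatment-by-stratum interactions. A *target* is a probability vector $\tau^*$, and its ATE is $\Delta^*=\sum_k\tau_k^*(\mu_{k1}-\mu_{k0})$.

**Assumption 1.** The quantities $K$, $\tau_k$ and $\sigma_{ka}>0$ are fixed and known, and $d/n\to h\in(0,1)$. The vector $X$ is independent of $S$. Its coordinates are i.i.d. from a fixed distribution with mean 0, variance 1 and all moments finite.

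The designs constructed below use $X$ only through inner products. It therefore suffices to observe an invertible affine transformation of $X$ with known mean and covariance.

A *sequential design* assigns treatment $A_i$ using $(S_i,X_i)$, all earlier data and auxiliary randomization. Formally, $(S_i,X_i,A_i)$ is adapted to a filtration $(\mathcal F_i)$, and $(S_i,X_i)$ is independent of $\mathcal F_{i-1}$. Designs may depend on $n$.

Let $F$ be the $n\times 2K$ matrix of stratum-by-treatment indicators. Let $H$ be the projection onto the column space of the $n\times d$ covariate matrix. The information per patient about the parameters $\mu_{ka}/\sigma_{ka}$ is
$$
J_n=F^T(I-H)F/n .
$$
Put $c_{ka}=(2a-1)\tau_k^*\sigma_{ka}$. For $J\succeq0$, define
$$
V(J,\tau^*)=1\big/\inf\{u^TJu:c^Tu=1\},
$$
which equals $c^TJ^{-1}c$ when $J$ is invertible. If the design does not use outcomes, $V(J_n,\tau^*)/n$ is the conditional variance of the weighted least squares estimator of $\Delta^*$. With normal errors, it is the flat-prior posterior variance under any design. This is our criterion.

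The optimal allocation of Zhang, Zhang and Liu (2025), and the design-dependent part of their variance bound, are
$$
p_k^{\rm opt}=\frac{\sigma_{k1}}{\sigma_{k0}+\sigma_{k1}},\qquad
V_0(\tau^*)=\sum_k\frac{(\tau_k^*)^2(\sigma_{k0}+\sigma_{k1})^2}{\tau_k}.
$$
We call $V_0(\tau^*)/V(J,\tau^*)$ the *efficiency*. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. We write $\omega(p)=\varphi\{\Phi^{-1}(p)\}$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The function $\omega$ is continuous and concave on $[0,1]$.

### 2.2 The Case of Unrestricted Designs

An *allocation path* is a continuous function $p:[0,1]\to(0,1)^K$. A design *follows* $p$ if, for every $t$ and $k$,
$$
n^{-1}\#\{i\le nt:S_i=k,\ A_i=1\}\to\tau_k\int_0^tp_k(s)\,ds
$$
in probability. Let $N_p(t)$ be the diagonal matrix with entries $\tau_k\{1-p_k(t)\}$ and $\tau_kp_k(t)$ in cells $(k,0)$ and $(k,1)$. Put $\bar N_p=\int_0^1N_p\,dt$.

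For $b>0$, or for $b=0$ and $t>h$, let $g_t(b)$ be the positive root of
$$
bg+\frac{tg}{1+g}=h. \tag{1}
$$
We apply $g_t$ to symmetric matrices through their eigenvalues.

Let $D$ be any matrix with $2K$ columns $f_{ka}$, and put $r_k=f_{k1}-f_{k0}$. Given nonnegative functions $\kappa=(\kappa_1,\dots,\kappa_K)$ on $[0,1]$, set $G=\sum_k\tau_k\kappa_kr_kr_k^T$ and solve
$$
-\dot B=R+RGR,\qquad R=\{I+g_t(B)\}^{-1},\qquad B(1)=0. \tag{2}
$$
With $\Sigma=DN_pD^T$, define
$$
\mathcal A_p(D,\kappa)=\int_0^1\operatorname{tr}(R\Sigma)\,dt,\qquad
\mathcal B_p(D,\kappa)=\mathcal A_p(D,\kappa)+\int_0^1\sum_k\frac{\tau_k\,\omega(p_k)^2}{\kappa_k}\,dt .
$$
Let $\mathcal J_p$ be the closed convex set of symmetric matrices $J$ such that
$$
\operatorname{tr}(DJD^T)\le\mathcal B_p(D,\kappa)\quad\text{for all $D$ and all continuous positive $\kappa$.} \tag{3}
$$
Let $\mathcal J$ be the closure of $\bigcup_p\mathcal J_p$.

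The same ingredients define a design. Let $\gamma_i$ minimize
$$
L_i(\gamma)=\sum_{j\le i}|f_{S_jA_j}-\gamma^TX_j|^2+n\operatorname{tr}\{\gamma B(i/n)\gamma^T\}. \tag{4}
$$
For patient $i$, evaluate functions of time at $(i-1)/n$ and put $\theta_{ik}=\gamma_{i-1}Rr_k$. If $S_i=k$, the *ridge design* with parameters $(p,D,\kappa,\eta)$, where $\eta>0$, sets $A_i=1$ with probability
$$
\Phi\left\{\frac{(|\theta_{ik}|^2+\eta)^{1/2}\,\Phi^{-1}(p_k)-X_i^T\theta_{ik}}{\eta^{1/2}}\right\}. \tag{5}
$$
In words, the design regresses past assignments on covariates and biases the coin against the resulting prediction. The penalty decreases to zero at the end of enrollment. No outcomes are used.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Under any sequential design, the distance from $J_n$ to $\mathcal J$ tends to zero in probability. If the design follows $p$, the same holds with $\mathcal J_p$ in place of $\mathcal J$.*

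*(b) For every path $p$, every $J\in\mathcal J_p$ and every $\varepsilon>0$, some ridge design follows $p$ and has $J_n\to J'$ in probability, for a constant matrix $J'\succeq J-\varepsilon I$.*

*(c) If patient $i$ is randomized independently with probability $p_{S_i}(i/n)$, then $J_n\to(1-h)\bar N_p$ in probability.*

By part (c), independent Neyman randomization has limiting efficiency $1-h$ for every target. Parts (a) and (b) give the optimum for a family of targets.

**Corollary 1.** *Suppose Assumption 1 holds. Let $\mathcal T$ be a set of targets such that each stratum has positive weight in at least one of them. Then*
$$
\lim_{n\to\infty}\ \sup_{\rm designs}\operatorname E\inf_{\tau^*\in\mathcal T}\frac{V_0(\tau^*)}{V(J_n,\tau^*)}
=\sup_p\ \sup_{J\in\mathcal J_p,\,J\succeq0}\ \inf_{\tau^*\in\mathcal T}\frac{V_0(\tau^*)}{V(J,\tau^*)},
$$
*where the supremum on the left is over all sequential designs.*

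### 2.3 The Case of Neyman Proportions

For designs that follow the constant path $p^{\rm opt}$, the answer reduces to one function of a scalar. For $x\ge0$, let
$$
e_h(x)=\inf_\ell\int_0^1\left\{1-\ell+\frac{x\,\ell^2(1-\ell)^2}{(h-t\ell^2)\,\dot\ell}\right\}dt . \tag{6}
$$
The infimum is over continuously differentiable $\ell:[0,1]\to(0,h]$ with $\dot\ell>0$ and $\ell(1)=h$. Set $Q(0)=1$. For $a>0$, set $Q(a)=y^2/(4a)$, where $y\in(0,1)$ solves $-y-\log(1-y)=2a$.

**Lemma 1.** *The function $e_h$ is continuous, concave and strictly increasing, with $e_h(0)=1-h$ and $e_h<1$. Moreover,*
$$
hQ(x/h)\le1-e_h(x)\le hQ\{(1-h)^2x/h\}. \tag{7}
$$

For nonzero $u\in\mathbb R^{2K}$, let
$$
s(u)=u^TN_{p^{\rm opt}}u,\qquad m(u)=\sum_k\tau_k\,\omega(p_k^{\rm opt})\,|u_{k1}-u_{k0}|,\qquad
\Gamma(u)=s(u)\,e_h\!\left\{\frac{m(u)^2}{s(u)}\right\},
$$
and let $\Gamma(0)=0$. The new variance bound is
$$
V_h(\tau^*)=1\big/\min\{\Gamma(u):c^Tu=1\}.
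$$
Write $V_{h,k}$ for its value at the target concentrated on stratum $k$, and put $\bar V_h(\tau^*)=\sum_k(\tau_k^*)^2V_{h,k}$.

**Theorem 2.** *Under Assumption 1, consider the sequential designs that follow $p^{\rm opt}$.*

*(a) Every such design has $V(J_n,\tau^*)\ge V_h(\tau^*)-o_P(1)$. For each target, ridge designs come arbitrarily close to equality. Moreover,*
$$
V_0(\tau^*)<V_h(\tau^*)<V_0(\tau^*)/(1-h).
$$

*(b) For each $\varepsilon>0$, one ridge design has limiting variance at most $(1+\varepsilon)\bar V_h(\tau^*)$ for all targets. Any design in the class that attains $V_{h,k}$ for every $k$ has $V(J_n,\tau^*)\ge\bar V_h(\tau^*)-o_P(1)$ for every target.*

*(c) Suppose $4p_k^{\rm opt}(1-p_k^{\rm opt})\ge h$ for every $k$. Then $V_h(\tau^*)<\bar V_h(\tau^*)$ whenever $\tau^*$ gives positive weight to at least two strata. If $K\ge2$, no design in the class is asymptotically optimal for all targets, even among targets whose weights are all positive.*

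The classical bound $V_0$ is a sum over strata, which is why a single allocation minimizes it for all weights. Under the condition in (c), $V_h$ is strictly smaller than the corresponding sum. A design that knows the target can use an imbalance in one stratum to cancel an imbalance in another.

### 2.4 The Case of Equal Variances

**Theorem 3.** *Suppose Assumption 1 holds and $\sigma_{k0}=\sigma_{k1}$ for every $k$. Then Theorem 2 holds among all sequential designs. The optimal limiting efficiency for stratum $k$ is $e_h(2\tau_k/\pi)$. The optimal limiting worst-case efficiency over all targets is*
$$
e_h\Big(\frac2\pi\min_k\tau_k\Big).
$$
*If all the $\sigma_{ka}$ are equal, the optimal limiting efficiency for the trial population, $\tau^*=\tau$, is $e_h(2/\pi)$.*

With $K$ equal strata, (7) places the worst-case loss between $Q\{2/(\pi Kh)\}$ and $Q\{2(1-h)^2/(\pi Kh)\}$ times the loss under independent randomization. This fraction is asymptotic to $\pi Kh/8$ as $Kh\to0$, and it tends to 1 as $Kh\to\infty$.

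*Remark.* With normal covariates and equal variances, seeing all patients in advance does not help when $Kh$ is large and $h$ is small. Fix the strata and an assignment vector. Let the columns of $Z$ be the $K$ normalized signed stratum indicators, and let $\mathbf X$ be the covariate matrix. Then $|\mathbf X^TZ|^2\sim\chi^2_{Kd}$ and $|HZ|\ge|\mathbf X^TZ|/\|\mathbf X\|_{\rm op}$. Gaussian concentration and a union bound over the $2^n$ assignments show that the worst-case efficiency is at most
$$
1-\{h^{1/2}-(2K^{-1}\log2)^{1/2}\}_+^2\big/(1+h^{1/2})^2+o_P(1).
$$

## 3. Numerical Results

Consider $h=0.1$, a common outcome variance and $K$ equal strata. The table expresses limiting efficiency as patients lost per 1,000 enrolled. The intervals are evaluations of (7), not simulation results.

| Design and target | $K=4$ | $K=10$ | $K=40$ |
|---|---|---|---|
| Independent randomization, any target | 100 | 100 | 100 |
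| Maximin design, any target | 15.2–18.3 | 30.7–34.8 | 56.8–60.3 |
| Design tailored to the trial population, for that population | 3.9–4.9 | 3.9–4.9 | 3.9–4.9 |

The gap between the last two rows is what the trial population gives up when the design must protect every target.

## 4. Concluding Remarks

In the model studied here, each assignment has two uses. It spends a patient on one arm, and it removes a limited amount of covariate imbalance. The Neyman allocation accounts for the first use and needs no target. The second use matters at first order when $d/n$ does not vanish, and it must be shared among targets.

The results rely on a correct model with a common standardized slope, known variances and a fixed number of strata. Arm-specific slopes, and covariates that are not an affine image of i.i.d. variables, are not covered. With unequal variances, Theorem 1 covers all sequential designs, but the failure of invariance is proved only for designs that follow the Neyman proportions.

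## Supplementary Materials

### S1. Notation and known results

Let $M_i=\sum_{j\le i}X_jX_j^T$, and let $\|\cdot\|_\infty$ denote the largest absolute entry. We use three standard facts.

**(F1)** Put mass $1/n$ at each eigenvalue of $M_{\lfloor nt\rfloor}/n$. This measure converges weakly in probability to a measure $\nu_t$ satisfying $\int(\lambda+b)^{-1}d\nu_t(\lambda)=g_t(b)$ (Marchenko and Pastur, 1967). Interlacing makes the convergence uniform in $t$. For $t>h$, the extreme eigenvalues converge to $(t^{1/2}\pm h^{1/2})^2$ (Bai and Yin, 1993).

**(F2)** For fixed $b$ and $C$, the $L^q$ norms of $X^Tb$ and $X^TCX-\operatorname{tr}C$ are $O(|b|)$ and $O(|C|)$, for every finite $q$ (Bai and Silverstein, 2010).

**(F3)** The Wasserstein-1 distance between $X^Tb$ and $N(0,|b|^2)$ is $O(\|b\|_\infty)$ (Chen, Goldstein and Shao, 2011).

For bounded measurable $\kappa\ge0$, the matrix $R+RGR$ in (2) is positive definite, bounded and smooth in $B$. Hence (2) has a unique solution on $[0,1]$. Let $t_1=(1+h)/2$. For $t\ge t_1$, (1) gives $R\succeq(1-h/t_1)I$. Thus $B(t)$ is bounded below on $[0,t_1]$, uniformly in $D$ and $\kappa$. By (F1), there is $c_0>0$, depending only on $h$, such that with probability tending to one,
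$$
\lambda_{\min}(M_i/n)+\lambda_{\min}\{B(i/n)\}\ge c_0\quad\text{for all }i. \tag{8}
$$

We stop all processes when (8) first fails, or when the error in (F1) first exceeds a deterministic sequence tending slowly to zero. Stopping occurs with probability $o(1)$. In one-step calculations, $O(\cdot)$ and $o(\cdot)$ refer to conditional $L^q$ norms given $\mathcal F_{i-1}$, uniformly in $i$ and in the design.

The operator $\mathcal M_i\gamma=M_i\gamma+n\gamma B(i/n)$ is self-adjoint, and its inverse has norm at most $1/(c_0n)$. Since the derivative of $L_i(s\gamma_i)$ at $s=1$ is nonpositive, the Cauchy–Schwarz inequality gives $\langle\gamma_i,\mathcal M_i\gamma_i\rangle\le n|D|^2$. Therefore
$$
|\gamma_i|^2\le|D|^2/c_0,\qquad|\theta_{ik}|\le(2/c_0)^{1/2}|D|^2. \tag{9}
$$
These bounds also hold if $\gamma_i$ minimizes (4) over a convex set containing zero.

For any design, put
$$
p_{ik}=\operatorname E(A_i\mid\mathcal F_{i-1},S_i=k),\qquad U_{ik}=\operatorname E(A_iX_i\mid\mathcal F_{i-1},S_i=k).
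$$
Let $\Sigma_i$ be $\Sigma$ with $p_{ik}$ in place of $p_k$, and let $T_i=\gamma_i^T\gamma_i$.

### S2. An expansion valid for every design

**Lemma 2.** *Fix $D$ and a continuous $\kappa\ge0$. Under any sequential design,*
$$
\operatorname{tr}(DJ_nD^T)=\frac1n\sum_{i=1}^n\Big\{\operatorname{tr}(R\Sigma_i)-\sum_k\tau_k\big(2U_{ik}^T\theta_{ik}+\kappa_k|\theta_{ik}|^2\big)\Big\}+o_P(1). \tag{10}
$$
*If $\gamma_i$ instead minimizes (4) subject to $\|\gamma\|_\infty\le n^{-1/4}$, then (10) holds with $\le$ in place of equality.*

*Proof.* We have $\min L_0=0$ and $\min L_n=n\operatorname{tr}(DJ_nD^T)$. At step $i$, write
$$
\gamma=\gamma_{i-1},\qquad z=f_{S_iA_i}-\gamma^TX_i,\qquad\Lambda=n[B\{(i-1)/n\}-B(i/n)].
$$
Then $z=O(1)$ and $\Lambda=R+RGR+o(1)$.

First add patient $i$ without changing the penalty. In an eigenbasis of $B$, the criterion splits into ordinary ridge regressions. By the Sherman–Morrison formula, the minimum increases by $z^T\hat Rz$, and the minimizer moves by
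$$
\xi=\mathcal M_{i-1}^{-1}(X_iz^T\hat R).
$$
Here $\hat R$ is the function $b\mapsto\{1+X_i^T(M_{i-1}+nbI)^{-1}X_i\}^{-1}$ applied to $B$. Facts (F1) and (F2) give $\hat R=R+o(1)$ and $|\xi|=O(n^{-1/2})$.

Next lower the penalty. The new minimizer is
$$
\gamma_i=\gamma+\xi+\mathcal M_i^{-1}\{(\gamma+\xi)\Lambda\}, \tag{11}
$$
and the minimum falls by $\operatorname{tr}\{(\gamma+\xi)\Lambda\gamma_i^T\}$. The total increment is therefore
$$
z^TRz-\operatorname{tr}\{(R+RGR)T_{i-1}\}+o(1). \tag{12}
$$
With $U=\sum_k\tau_kU_{ik}r_k^T$, we have
$$
\operatorname E(X_iz^T\mid\mathcal F_{i-1})=U-\gamma,\qquad
\operatorname E(zz^T\mid\mathcal F_{i-1})=\Sigma_i+T_{i-1}-\gamma^TU-U^T\gamma. \tag{13}
$$
Thus the conditional mean of (12) is the summand in (10), up to $o(1)$. The martingale differences are bounded in $L^2$, so their average vanishes. This proves (10).

For the constrained minimizer, freeze each row of $\gamma$ that has an entry exceeding $n^{-1/4}/2$ in absolute value. By (9), there are $O(n^{1/2})$ such rows. The gradient of $L_{i-1}$ vanishes in all other rows. Define $\xi$ and $\hat R$ as above, using only those other rows and the corresponding principal submatrix of $M_{i-1}$. By interlacing, we still have $\hat R=R+o(1)$ and $|\xi|=O(n^{-1/2})$.

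The matrix $\gamma+\xi$ is feasible except on an event of conditional probability $o(1)$. Evaluate $L_i$ at $\gamma+\xi$ when it is feasible, and at $\gamma$ otherwise. This bounds the increment of the constrained minimum from above by (12). At $i=n$, the constrained minimum is at least the unconstrained one. ∎

### S3. Proof of Theorem 1(a) and (c)

For (c), take $\kappa=0$. Then $B=(1-h)(1-t)I$ and $R=(1-h)I$ solve (2). Since $U_{ik}=0$, (10) gives the limit of $\operatorname{tr}(DJ_nD^T)$ for every $D$.

For (a), use the constrained minimizers, so that $\|\theta_{ik}\|_\infty=O(n^{-1/4})$. If $Z$ is standard normal and $0\le A\le1$, the Neyman–Pearson lemma gives $|\operatorname E(AZ)|\le\omega(\operatorname EA)$. A coupling supplied by (F3) then gives
$$
-U_{ik}^T\theta_{ik}\le\omega(p_{ik})|\theta_{ik}|+O(n^{-1/4}). \tag{14}
$$

We next show that $T_i$ varies slowly. For $i<j$, strong convexity gives
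$$
2c_0n|\gamma_j-\gamma_i|\le|\nabla L_j(\gamma_i)-\nabla L_i(\gamma_i)|.
$$
With probability tending to one, no stopping occurs and $\lambda_{\max}(M_n)\le5n$. On this event, for a constant $C$,
$$
|\gamma_j-\gamma_i|\le C\Big(\frac1n\sum_{i<l\le j}|f_{S_lA_l}-\gamma_i^TX_l|^2\Big)^{1/2}+C\,\frac{j-i}n .
$$
By (F2) and (9), the fourth moment of the right side is $O\{(j-i)^2/n^2\}$. Kolmogorov's criterion shows that the interpolated paths $(T_i)$ are tight in the uniform norm.

The step functions $(p_{ik})$ lie in a weakly compact, metrizable subset of $L^2$, and $J_n$ is bounded. Fix a countable dense family of pairs $(D,\kappa)$ with $\kappa$ continuous and positive. Along a further subsequence of any subsequence, Skorokhod's representation lets us assume that, almost surely:

- $J_n\to J$;
- the step functions converge weakly to a measurable path $\tilde p$;
- for each pair in the family, $|\theta_{ik}|$ converges uniformly to a function $\vartheta_k$.

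Lemma 2, (14) and the concavity of $\omega$ give
$$
\operatorname{tr}(DJD^T)\le\int_0^1\Big[\operatorname{tr}(RDN_{\tilde p}D^T)+\sum_k\tau_k\{2\omega(\tilde p_k)\vartheta_k-\kappa_k\vartheta_k^2\}\Big]dt .
$$
Fix $\varepsilon>0$, and replace $\tilde p$ by an allocation path $p$ sufficiently close to it in $L^1$. By (9) and $0\preceq R\preceq I$, the right side changes by at most $\varepsilon|D|^2$, simultaneously for all the pairs. Also $2\omega\vartheta-\kappa\vartheta^2\le\omega^2/\kappa$. By continuity of $\mathcal B_p$, we obtain
$$
J-\varepsilon I\in\mathcal J_p. \tag{15}
$$
Hence $J\in\mathcal J$. If the design follows $p$, the martingale law of large numbers gives $\tilde p=p$, so $J\in\mathcal J_p$. ∎

### S4. Analysis of ridge designs

Fix $p$ and $\eta>0$. For measurable $\kappa$ with $0\le\kappa_k\le\eta^{-1/2}$, put
$$
\mathcal B_p^\eta(D,\kappa)=\mathcal B_p(D,\kappa)+\eta\int_0^1\sum_k\tau_k\kappa_k\,dt .
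$$
This set of functions $\kappa$ is weakly compact in $L^2$. Equation (2) is affine in $G$, so the Arzelà–Ascoli theorem and uniqueness show that $\mathcal A_p$ is jointly continuous in $D$ and the weak topology on $\kappa$. The remaining terms are convex and lower semicontinuous. A minimizing $\kappa$ therefore exists for each $D$. For fixed $\kappa$, the function $\mathcal A_p$ is smooth in $D$.

**Lemma 3.** *Let $\kappa$ minimize $\mathcal B_p^\eta(D,\cdot)$. Then $\kappa$ has a continuous positive version, and the ridge design $(p,D,\kappa,\eta)$ follows $p$. Every subsequential limit in distribution $J'$ of $J_n$ satisfies, almost surely,*
$$
\operatorname{tr}(DJ'D^T)\ge\mathcal B_p(D,\kappa)-\eta^{1/2},\qquad 2DJ'=\nabla_D\mathcal A_p(D,\kappa). \tag{16}
$$

*Proof. Step 1: the optimality equation.* Define the self-adjoint map
$$
\mathcal E_t[C]=\int(\lambda I+B)^{-1}C(\lambda I+B)^{-1}d\nu_t(\lambda).
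$$
Let $T(t)$ solve the linear equation
$$
\dot T=\mathcal E_t[R(\Sigma+T+TRG+GRT)R],\qquad T(0)=0, \tag{17}
$$
and put $q_k=r_k^TRTRr_k$.

Write $\partial$ for a directional derivative in $\kappa$. Then $\partial R=R\,\mathcal E_t[\partial B]R$, and (2) and (17) give
$$
\frac d{dt}\operatorname{tr}(T\,\partial B)=\operatorname{tr}(\Sigma\,\partial R)-\operatorname{tr}(RTR\,\partial G).
$$
Since $T(0)=0$ and $\partial B(1)=0$, integration yields $\partial\mathcal A_p=\int\sum_k\tau_kq_k\,\partial\kappa_k\,dt$.

The other terms of $\mathcal B_p^\eta$ are convex. Hence, for almost every $t$, the value $\kappa_k(t)$ minimizes $x(q_k+\eta)+\omega(p_k)^2/x$ over $0<x\le\eta^{-1/2}$. That is,
$$
\kappa_k=\frac{\omega(p_k)}{\max\{q_k+\eta,\ \eta\,\omega(p_k)^2\}^{1/2}}. \tag{18}
$$
The right side is positive, continuous in $t$ and Lipschitz in $q_k$.

*Step 2: the moments of the coin.* Let $\hat\kappa_k=\omega(p_k)/(|\theta_{ik}|^2+\eta)^{1/2}$. This is (18) with $T_{i-1}$ in place of $T$. Write (5) as $\psi(X_i^T\theta_{ik})$, where $\psi$ has bounded first and second derivatives. If $X_i$ were normal, we would have $\operatorname E\psi=p_k$ and $\operatorname E\psi'=-\hat\kappa_k$. By (F3), both identities hold in general with error $O(\|\theta_{ik}\|_\infty)$.

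A Taylor expansion in coordinate $j$ gives
$$
(U_{ik})_j=(\theta_{ik})_j\operatorname E\psi'+O\{(\theta_{ik})_j^2\}.
$$
Put $y_i=|T_i-T(i/n)|+\|\gamma_i\|_\infty$. It follows that
$$
|p_{ik}-p_k|+|U_{ik}+\kappa_k\theta_{ik}|=O(y_{i-1}),\qquad U=-\gamma RG+O(y_{i-1}). \tag{19}
$$

*Step 3: the process tracks (17).* We use the notation of Lemma 2. The resolvent identity and (F2) show that the last term of (11) is $\mathcal M_{i-1}^{-1}(\gamma\Lambda)+O(n^{-3/2})$. If $C$ is $\mathcal F_{i-1}$-measurable and $|C|=O(1)$, then $X_i^T\mathcal M_{i-1}^{-1}C=O(1/n)$. Consequently,
$$
\langle C,\gamma_i-\gamma\rangle=\big\langle\mathcal M_{i-1}^{-1}C,\ X_iz^TR+\gamma(R+RGR)\big\rangle+o(1/n).
$$
This quantity is $O(1/n)$. By (13) and (19), its conditional mean is
$$
\big\langle\mathcal M_{i-1}^{-1}C,\ (U+\gamma RG)R\big\rangle+o(1/n)=O(y_{i-1}/n)+o(1/n).
$$
This applies to each entry of $\gamma_i-\gamma$ and of $\gamma^T(\gamma_i-\gamma)$.

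For the quadratic part of $T_i-T_{i-1}$, apply (F1) and (F2) in an eigenbasis of $B$:
$$
(\gamma_i-\gamma)^T(\gamma_i-\gamma)=n^{-1}\mathcal E_t[Rzz^TR]+o(1/n).
$$
By (13), (17) and (19), its conditional mean is $\{\dot T+O(y_{i-1})+o(1)\}/n$.

Thus each entry of $\gamma_i$ and of $T_i-T(i/n)$ has drift $O(y_{i-1}/n)+o(1/n)$ and increments $O(1/n)$ in $L^4$. By Burkholder's inequality, the maximum of each martingale part has fourth moment $O(n^{-2})$. There are $O(n)$ entries, so all martingale parts are uniformly $o_P(1)$. Gronwall's inequality gives $\max_iy_i=o_P(1)$.

In particular, the design follows $p$, and $T\succeq0$. Equation (18) therefore becomes $\kappa_k^2(q_k+\eta)=\omega(p_k)^2$.

*Step 4: the limiting information.* Put $P=\int\sum_k\tau_k\kappa_kq_k\,dt$. By (10) and (19),
$$
\operatorname{tr}(DJ'D^T)=\mathcal A_p(D,\kappa)+P=\mathcal B_p(D,\kappa)-\eta\int_0^1\sum_k\tau_k\kappa_k\,dt .
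$$
This gives the first claim in (16).

Now apply (10) to the same design and the same $\kappa$, but with another matrix $D'$. For every vector $\theta$, we have $-2U_{ik}^T\theta-\kappa_k|\theta|^2\le|U_{ik}|^2/\kappa_k$. Also $|U_{ik}|^2=\kappa_k^2q_k+o_P(1)$ uniformly in $i$. Hence
$$
\operatorname{tr}(D'J'D'^T)\le\mathcal A_p(D',\kappa)+P .
$$
Almost surely this holds for a countable dense set of $D'$, and so for all $D'$. Equality holds at $D'=D$, so the gradients agree there. ∎

### S5. Proof of Theorem 1(b) and Corollary 1

Let $J\in\mathcal J_p$. Inequality (3) extends to bounded measurable $\kappa\ge0$: add a small constant and approximate by continuous functions. Over invertible $2K\times2K$ matrices $D$ and measurable $0\le\kappa_k\le1$, minimize
$$
\mathcal B_p^1(D,\kappa)-\operatorname{tr}(DJD^T)+\varepsilon|D|^2-\log\det(D^TD).
$$
The first two terms together are nonnegative. The last two confine $D$ to a compact set of invertible matrices, so a minimizer exists. At the minimizer,
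$$
\nabla_D\mathcal A_p(D,\kappa)=2D\{J-\varepsilon I+(D^TD)^{-1}\}.
$$
By Lemma 3, the corresponding ridge design has $J_n\to J-\varepsilon I+(D^TD)^{-1}$ in probability. This proves Theorem 1(b). ∎

Let $\mathcal J_p^+$ be the compact convex set of positive semidefinite members of $\mathcal J_p$. We record two consequences. First, Theorem 1(a) and Lemma 3 with $\eta\to0$ give
$$
\max_{J\in\mathcal J_p^+}\operatorname{tr}(DJD^T)=\inf_\kappa\mathcal B_p(D,\kappa). \tag{20}
$$
Second, $(1-h)\bar N_p\in\mathcal J_p$ by Theorem 1(a) and (c). Mixing with this matrix and applying Theorem 1(b) gives the following.

**(P)** For $J\in\mathcal J_p^+$ and $\delta\in(0,1)$, some ridge design following $p$ has a positive definite limit $J'\succeq(1-\delta)J$.

*Proof of Corollary 1.* The lower bound follows from (P). For the upper bound, the worst-case efficiency is bounded and upper semicontinuous in $J_n$. It therefore suffices to bound it at a limit $(J,\tilde p)$ from S3.

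We have $J\preceq\bar N_{\tilde p}$. If $\bar N_{\tilde p}$ has a zero diagonal entry, some target in $\mathcal T$ has efficiency zero. Otherwise, fix $\delta$ and choose $p$ in (15) with $\bar N_p\succeq\bar N_{\tilde p}/2$. For small $\varepsilon$, the matrix
$$
(1-\delta)(J-\varepsilon I)+\delta(1-h)\bar N_p
$$
belongs to $\mathcal J_p$ and dominates $(1-\delta)J$. Let $\delta\to0$. ∎

### S6. Proof of Lemma 1

Substituting $z=h/\ell$ in (6) gives
$$
1-e_h(x)=h\sup_z\int_0^1\Big(\frac1z-\frac{x\chi}{h|\dot z|}\Big)dt,\qquad
\chi=\frac{(1-\ell)^2}{1-t\ell^2/h}\in[(1-h)^2,1].
$$
Here $\dot z<0$ and $z(1)=1$.

For $a>0$, let $q$ solve $\dot q=1-2(aq)^{1/2}$ with $q(0)=0$. Separation of variables gives $q(1)=Q(a)$. For every admissible $z$,
$$
\frac d{dt}\Big(\frac qz\Big)=\frac1z-\frac{2(aq)^{1/2}}z+\frac{q|\dot z|}{z^2}\ge\frac1z-\frac a{|\dot z|}.
$$
If $|\dot z|=z\{a/(q+\varepsilon)\}^{1/2}$, the gap is at most $(a\varepsilon)^{1/2}$. Therefore $\sup_z\int(1/z-a/|\dot z|)\,dt=Q(a)$. The bounds on $\chi$ now prove (7) for $x>0$, and the case $x=0$ is immediate.

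As an infimum of increasing affine functions, $e_h$ is concave and nondecreasing. By (7), it is continuous at 0, stays below 1 and tends to 1 at infinity. It is therefore strictly increasing. ∎

### S7. Proofs of Theorems 2 and 3

Take $p=p^{\rm opt}$ and $D=u^T$. Then $B$, $R$ and $G$ are scalars, and $\Sigma=s(u)$. With $\ell=1-R$, equation (1) gives $B=h/\ell-h-t+t\ell$. Equation (2) becomes
$$
(1-\ell)^2G=\dot\ell\,(h-t\ell^2)/\ell^2,\qquad\ell(1)=h.
$$
Continuous positive functions $G$ thus correspond exactly to the functions $\ell$ in (6). For fixed $G$, the Cauchy–Schwarz inequality shows that the infimum of $\sum_k\tau_k\omega(p_k)^2/\kappa_k$ is $m(u)^2/G$. Consequently,
$$
\inf_\kappa\mathcal B_p(u^T,\kappa)=\inf_G\int_0^1\Big\{s(u)R+\frac{m(u)^2}G\Big\}dt=\Gamma(u). \tag{21}
$$
When $m(u)=0$, all three expressions equal $(1-h)s(u)$. As a function of $(s,m^2)$, the middle expression is superadditive and nondecreasing. By Lemma 1, it is strictly increasing in $m^2$ when $s>0$.

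*Proof of Theorem 2(a).* Every limit $J$ satisfies $u^TJu\le\Gamma(u)$, which gives the lower bound. By (20), (21) and the minimax theorem (Sion, 1958),
$$
\max_{J\in\mathcal J_p^+}\ \inf_{c^Tu=1}u^TJu=\min_{c^Tu=1}\Gamma(u).
$$
Property (P) then gives attainability.

For $u\ne0$, we have $(1-h)s(u)\le\Gamma(u)<s(u)$, with equality on the left only if $m(u)=0$. Subject to $c^Tu=1$, the minimum of $s$ is $1/V_0$. It is attained only at a multiple of $N_p^{-1}c$, for which $m>0$. This proves both strict inequalities.

*Proof of Theorem 2(b).* Let $c^{(k)}$ be the vector $c$ for the target concentrated on stratum $k$. Consider matrices $D$ with $K$ rows, where row $k$ is a vector $u^{(k)}$ supported on stratum $k$ with $c^{(k)T}u^{(k)}=1$. For such $D$, equation (2) is diagonal, so
$$
\inf_\kappa\mathcal B_p(D,\kappa)=\sum_k\Gamma(u^{(k)}).
$$
By (20) and the minimax theorem, some $J\in\mathcal J_p^+$ satisfies
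$$
\sum_k\inf_{u^{(k)}}u^{(k)T}Ju^{(k)}=\sum_k1/V_{h,k}.
$$
The $k$th term on the left is at most $1/V_{h,k}$, so equality holds term by term.

Changing the signs of both columns of $D$ belonging to one stratum leaves $\mathcal B_p$ unchanged. Averaging over these sign changes shows that the block-diagonal part of $J$ belongs to $\mathcal J_p^+$. Its variance is $\bar V_h(\tau^*)$ for every target, and (P) applies.

Conversely, suppose a design attains every $V_{h,k}$, and let $J$ be a limit. Let $u^{(k)}$ minimize $\Gamma$ subject to $c^{(k)T}u=1$. By monotonicity, we may take it to be supported on stratum $k$. Then
$$
1/V_{h,k}\le\inf_{c^{(k)T}u=1}u^TJu\le u^{(k)T}Ju^{(k)}\le\Gamma(u^{(k)})=1/V_{h,k}.
$$
So $u^{(k)}$ attains the infimum, which forces $Ju^{(k)}=c^{(k)}/V_{h,k}$. It follows that $V(J,\tau^*)=\bar V_h(\tau^*)$. The claim follows because $V$ is lower semicontinuous in $J$.

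*Proof of Theorem 2(c).* A minimizer supported on a single stratum has $m>0$. Otherwise $u_{k0}=u_{k1}=1/(\sigma_{k1}-\sigma_{k0})$, which is impossible if the variances are equal. If they differ, the condition $4p_k(1-p_k)\ge h$ would give
$$
\frac1{V_{h,k}}=\frac{(1-h)\tau_k}{(\sigma_{k1}-\sigma_{k0})^2}\ge\frac{\tau_k}{(\sigma_{k1}+\sigma_{k0})^2},
$$
contradicting (a).

Now let $u$ be a minimizer for $\tau^*$, and let $u^{(k)}$ be its part in stratum $k$. Superadditivity, homogeneity and the Cauchy–Schwarz inequality give
$$
\Gamma(u)\ge\sum_k\Gamma(u^{(k)})\ge\sum_k\frac{(c^{(k)T}u)^2}{V_{h,k}}\ge\frac1{\bar V_h(\tau^*)}.
$$
Suppose the last two inequalities are equalities. Then $u^{(k)}$ is a nonzero multiple of a single-stratum minimizer whenever $\tau_k^*>0$. At least two of the $m(u^{(k)})$ are then positive, so $m(u)^2>\sum_km(u^{(k)})^2$. The first inequality is therefore strict. Hence $V_h(\tau^*)<\bar V_h(\tau^*)$.

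Finally, $V_h$ is continuous in $\tau^*$, and $V(J,\cdot)$ is lower semicontinuous. A limit $J$ that is optimal on a dense set of targets is thus optimal for each single stratum. By the proof of (b), it is then suboptimal for every other target. ∎

*Proof of Theorem 3.* Here $p^{\rm opt}_k=1/2$, and both $c^Tu$ and $m(u)$ depend only on the differences $u_{k1}-u_{k0}$. All the minimizers above can therefore be chosen with $u_{k0}=-u_{k1}$. For such $u$, the value $u^TN_pu$ does not depend on $p$, and $\omega(p_k)\le\omega(1/2)$. Hence $u^TJu\le\Gamma(u)$ for every $J\in\mathcal J$. This inequality was the only use of the restriction on designs in the lower bounds, so Theorem 2 extends to all sequential designs.

For such $u$,
$$
s(u)=\sum_k\tau_ku_{k1}^2,\qquad m(u)^2=\frac2\pi\Big(\sum_k\tau_k|u_{k1}|\Big)^2.
$$
For stratum $k$ alone, $m^2/s=2\tau_k/\pi$, which gives the first formula. The efficiency $V_0/\bar V_h$ is a weighted harmonic mean of the single-stratum efficiencies. The optimal worst-case efficiency is therefore their minimum.

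If all the $\sigma_{ka}$ are equal and $\tau^*=\tau$, the constraint fixes $\sum_k\tau_ku_{k1}$. A constant $u_{k1}$ then minimizes both $s$ and $m$, and it gives $m^2/s=2/\pi$. ∎
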